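\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\entry}[2]{\par\noindent\hrulefill\par\smallskip\noindent
  \textsc{#1}\hfill #2\par\smallskip}

\begin{document}

\title{Extended Formulation for CSP that is Optimal\\
for Every Instance on a Fixed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kolman and Kouteck\'y gave an extended formulation of size $\Oh(D^{\tau+1}n)$
for constraint satisfaction problems with $n$ variables, domain size $D$ and
treewidth $\tau$. We give a formulation that meets this bound and is, in
addition, optimal for each individual instance. Whatever the domains and hard
constraints are, its size is within a constant factor of the extension
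complexity of the marginal polytope, and the constant depends only on the
constraint graph. No formulation with one variable per configuration of a fixed
tree decomposition has this property. The optimality holds even against
formulations that use arbitrary convex constraints of bounded dimension.
\end{abstract}

\section{Introduction}

A tree decomposition of the constraint graph turns an instance of the
constraint satisfaction problem (CSP) into an exact linear program, with one
variable for each configuration of each bag. Kolman and
Kouteck\'y~\cite{KK} used this to bound the extension complexity of CSP in
terms of treewidth, and they asked for the best possible upper bounds.

Treewidth does not take the hard constraints into account, although these can
change the extension complexity by large powers of the domain size. We
therefore pose the question for each instance separately. For every fixed
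constraint graph, we determine the extension complexity of the marginal
polytope of every instance up to a constant factor, and we construct a
formulation of that size.

\subsection{Notation and Terminology}

An instance $Q$ of CSP has variables $z_v$ indexed by $V=\{1,\dots,n\}$, finite
domains $D_v\subseteq\RR$, hard constraints and soft constraints. A constraint
with nonempty \emph{scope} $U\subseteq V$ is a subset of
$D_U=\prod_{v\in U}D_v$. Two elements of $V$ are adjacent in the
\emph{constraint graph} $G$ if they share a scope. We write $\tau$ for the
treewidth of $G$ and $D=\max_v|D_v|$. The family $E^+$ consists of the edges of
$G$ and the singletons. For $C\subseteq V$, the set $N(C)$ consists of the
vertices outside $C$ that have a neighbor in $C$.

An assignment $z\in D_V$ is \emph{feasible} if it satisfies the hard
constraints. The set of feasible assignments is $\FF(Q)$; we always assume that
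it is nonempty. Restrictions to $U\subseteq V$ are written $z|_U$ and
$\FF(Q)|_U$. We consider four polytopes.
\begin{itemize}
\item The \emph{marginal polytope} $M(Q)$ has a coordinate $g(U,L)$ for every
$U$ that is a scope or a singleton, and every $L\in D_U$. It is the convex hull
of the $0/1$ vectors $\chi(z)$, $z\in\FF(Q)$, where $\chi(z)$ has a one at
$(U,L)$ exactly if $z|_U=L$.
\item $M_2(Q)$ and $\chi_2(z)$ are defined in the same way, with $U$ ranging
over $E^+$.
\item $CSP'(Q)$ is the convex hull of $\FF(Q)$.
\item $CSP(Q)$ is the convex hull of the feasible assignments, each extended by
the $0/1$ vector that records which soft constraints it satisfies.
\end{itemize}
The last three are linear images of the first. The polytope $M(Q)$ is the
integer hull of the initial LP in~\cite{KK}, and it is the polytope that the
proof there describes before projecting to $CSP(Q)$. Linear optimization over
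$M(Q)$ is the version of CSP with general payoff functions.

An \emph{extended formulation} of a polytope $P$ is a linear system whose
solution set has $P$ as an affine image. Its \emph{size} is the number of
inequalities, and $\xc(P)$ is the least possible size. More generally, a
\emph{$d$-formulation of size $r$} represents $P$ as an affine image of a set
\begin{equation}\label{eq:dform}
\{y\in \Lambda \mid \alpha_j(y)\in \Omega_j \text{ for } j=1,\dots,r\},
\end{equation}
where $\Lambda$ is a finite-dimensional affine space, the maps
$\alpha_j:\Lambda\to\RR^d$ are affine, and the sets $\Omega_j\subseteq\RR^d$
are convex. Let $\xc_d(P)$ be the least such $r$; clearly $\xc_d(P)\le\xc(P)$.
For constant $d$ this covers programs over three-dimensional second-order and
exponential cones, and semidefinite programs with blocks of bounded order.

\subsection{Related Work}

\paragraph{CSP and treewidth.}
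The main theorem of~\cite{KK} is stated with the bound $\Oh(D^\tau n)$. Its LP
has a variable for each configuration of a bag, and a bag may have $\tau+1$
vertices, so we quote the bound as $\Oh(D^{\tau+1}n)$. The two agree for fixed
$D$. Similar formulations are due to Wainwright and Jordan~\cite{WJ} and to
Bienstock and Mu\~noz~\cite{BM}. Kolman, Kouteck\'y and Tiwary~\cite{KKT}
extended the approach to MSO logic.

\paragraph{Lower bounds.}
Aboulker et al.~\cite{AFHMS} proved the bound $2^{\Omega(\tau+\log n)}$ for
correlation polytopes of graphs in proper minor-closed classes. Faenza, Mu\~noz
and Pokutta~\cite{FMP} showed that some $0/1$ sets of treewidth $\tau$ need
size $2^{\Omega(\tau)}n/\tau$. Pelleriti and Pokutta~\cite{PP} recently
obtained $2^{\Omega(n)}$ for the stable set polytopes of certain graphs of
bounded degree. The last two results also hold for semidefinite programs, and
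blocks of bounded order were studied by Fawzi and Parrilo~\cite{FP}. All of
these bounds concern particular hard families over the boolean domain.

\paragraph{Using several decompositions.}
The idea of treating different solutions with different tree decompositions
appears in the work of Alon, Yuster and Zwick~\cite{AYZ}, Marx~\cite{Marx}, and
Abo Khamis, Ngo and Suciu~\cite{ANS}. The earlier result closest to ours is
that of Fan, Koutris and Zhao~\cite{FKZ}, who found the worst-case exponent of
tropical circuits for a fixed conjunctive query. Berkholz and
Vinall-Smeeth~\cite{BV} proved worst-case bounds for factorised
representations. Dynamic programs and circuits of this kind yield linear
programs~\cite{MRC,CCNR}, but lower bounds for circuits do not carry over to
linear programs.

\paragraph{Origins of the techniques.}
Our LP is a hypergraph flow in the sense of Martin, Rardin and
Campbell~\cite{MRC}. The greedy rule of Lemma~\ref{lem:greedy} adapts an
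argument for disjunctive Datalog from~\cite{ANS}. Lemma~\ref{lem:vorobev} is a
form of Vorob'ev's theorem~\cite{Vor}, proved with modular equations as by
Atserias and Kolaitis~\cite{AK}. Lemma~\ref{lem:unwind} is an analogue for
distributions of a theorem of Greco and Scarcello~\cite{GS} on relations. Its
proof borrows the idea of repeated unwinding from the theory of finite covers
and extensions~\cite{Otto,HKN}. The passage to a signed measure in
Lemma~\ref{lem:test} is also known~\cite{AB}. Chan et al.~\cite{CLRS} first
used locally consistent distributions against arbitrary LPs, and sunflowers
were used in lifting by Lovett et al.~\cite{LMMPZ}. Our final step combines
Yannakakis' factorization~\cite{Yan} with hyperplane separation as
in~\cite{Roth}.

\subsection{New Results}

In Section~\ref{sec:lp} we define a combinatorial parameter $\kappa(Q)$.
Roughly, it is the least number of partial assignments from which every
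feasible assignment can be assembled along a tree decomposition of its own.

\begin{theorem}\label{thm:main}
For every graph $G$ and every $d\ge1$ there is a constant $c(G,d)$ with the
following property. For every instance $Q$ with constraint graph $G$, the
polytopes $M(Q)$, $CSP(Q)$ and $CSP'(Q)$ have an extended formulation of size
$\kappa(Q)$, and
\begin{equation}\label{eq:main}
\kappa(Q)\le\min\bigl\{\,D^{\tau+1}n,\ \ c(G,d)\,(\xc_d(M_2(Q))+1)\,\bigr\}.
\end{equation}
For fixed $G$, a formulation whose size is at most the right-hand side
of~\eqref{eq:main} can be constructed in polynomial time.
\end{theorem}

The first term in~\eqref{eq:main} is the bound of~\cite{KK}, and the second is
our contribution. Since $\xc_d(M_2(Q))\le\xc_d(M(Q))\le\xc(M(Q))$, it gives
\[
\xc(M(Q))+1=\Theta_G(\kappa(Q))\qquad\text{for every instance $Q$ on $G$.}
\]
It also shows that on no instance can more than a constant factor be saved by
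using convex constraints of bounded dimension, or by describing only the
pairwise marginals. In contrast, Section~\ref{sec:appl} gives instances on
$K_{k,k}$ with $\kappa(Q)=\Oh(kD)$ for which the LP of~\cite{KK} has at least
$D^k$ variables, for every tree decomposition and even after all useless
configurations are deleted.

The theorem has three limitations. The optimality concerns $M(Q)$ and $M_2(Q)$;
the projections $CSP(Q)$ and $CSP'(Q)$ may have still smaller formulations. The
construction enumerates $\FF(Q)$, so it is slower than that of~\cite{KK}.
Finally, our constant is of tower type in $n$. Some dependence on $G$, at least
exponential in $\tau$, is unavoidable (Section~\ref{sec:appl}). For graphs glued
from bounded pieces along cliques, a factor $\Oh(n)$ can be achieved
(Corollary~\ref{cor:glue}).

\section{CSP Polytope}

\subsection{Extended Formulation}\label{sec:lp}

An \emph{elimination forest} of $G$ is built as follows. At the start, the
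vertex sets of the components of $G$ are open. As long as some set $C$ is open,
choose $v\in C$, put $C_v=C$, and replace $C$ by the components of
$G[C\setminus\{v\}]$. The vertices later chosen for these components are the
children of $v$. The \emph{bag} of $v$ is $B_v=N(C_v)\cup\{v\}$. We need three
standard facts.

\begin{enumerate}
\item[(E1)] If $u$ is a child of $v$, then $v\in N(C_u)\subseteq B_v$. Hence
$N(C_u)$ consists of ancestors of $u$. The bags form a tree decomposition, so
one of them has at least $\tau+1$ vertices.

\item[(E2)] For each nonempty clique $U$ of $G$, exactly one vertex $v$
satisfies $v\in U\subseteq B_v$. Indeed, of two adjacent vertices one is an
ancestor of the other, so the deepest vertex of $U$ has this property. By (E1)
no other vertex has it.

\item[(E3)] If $G'\supseteq G$ is a chordal graph on $V$, then $G$ has an
elimination forest whose bags are cliques of $G'$. To see this, order $V$ so
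that the later neighbors of each vertex in $G'$ form a clique, and always
choose the last vertex $v$ of the open set $C$. Every $u\in N(C)$ is later than
$v$ and is joined to $v$ by a path with inner vertices in $C$. Shortcutting the
earliest inner vertex repeatedly shows that $uv$ is an edge of $G'$. So $N(C)$
consists of later neighbors of $v$.
\end{enumerate}

A \emph{step} is a triple $(C,v,K)$, where $C\subseteq V$ induces a connected
subgraph, $v\in C$, and $K\in\FF(Q)|_{N(C)\cup\{v\}}$. A \emph{run for}
$z\in\FF(Q)$ is the set of steps $(C_v,v,z|_{B_v})$, $v\in V$, given by some
elimination forest. A set $S$ of steps is a \emph{cover} if it contains a run
for every $z\in\FF(Q)$. We define $\kappa(Q)$ as the least size of a cover.

The graph $G$ has a chordal supergraph with clique number $\tau+1$. Using the
forest from (E3) for all feasible assignments gives a cover with at most
$D^{\tau+1}n$ steps.

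A \emph{state} is a pair $(C,L)$, where $C\ne\emptyset$ induces a connected
subgraph and $L\in D_{N(C)}$. It is \emph{initial} if $C$ is a component of
$G$. A step $(C,v,K)$ \emph{consumes} the state $(C,K|_{N(C)})$, and it
\emph{produces} the states $(C',K|_{N(C')})$ for the components $C'$ of
$G[C\setminus\{v\}]$. No step produces an initial state. For a cover $S$, let
$P(S)\subseteq\RR^S$ be defined by
\begin{align}
\sum_{s\text{ consumes }\sigma}f(s)-\sum_{s\text{ produces }\sigma}f(s)
 &=\begin{cases}1&\sigma\text{ initial}\\0&\text{otherwise}\end{cases}
 &&\text{for all states }\sigma,\label{eq:flow}\\
f(s)&\ge0&&\text{for all }s\in S.
\end{align}
We map $P(S)$ to the space of $M(Q)$ by
\begin{equation}\label{eq:proj}
g(U,L)=\sum_{\substack{(C,v,K)\in S:\\ v\in U\subseteq N(C)\cup\{v\},\ K|_U=L}}
f(C,v,K).
\end{equation}

\begin{lemma}\label{lem:lp}
For every cover $S$, the image of $P(S)$ under~\eqref{eq:proj} is $M(Q)$.
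\end{lemma}

\begin{proof}
The indicator vector of a run for $z$ satisfies~\eqref{eq:flow}, and by (E2) it
is mapped to $\chi(z)$. As $S$ is a cover, it remains to prove that every point
of $P(S)$ is a convex combination of runs. Let $f\ge0$ satisfy~\eqref{eq:flow}
with the right-hand side multiplied by $t\ge0$. We show, by induction on the
size of the support of $f$, that $f$ is a nonnegative combination of runs of
total weight~$t$.

If $t=0$, then $f=0$. Otherwise a step in the support with the largest set $C$
would consume a state that no step in the support produces.

Let $t>0$. For each initial state choose a step in the support that consumes
it. Continue in the same way with every state produced by a chosen step, which
is possible by~\eqref{eq:flow}. The chosen steps $(C_v,v,K_v)$ define an
elimination forest. Let $z_v$ be the value that $K_v$ gives to $v$. Induction
from the roots shows that $K_v=z|_{B_v}$ for all $v$. Every scope lies in a bag
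by (E2), and every $K_v$ is a restriction of a feasible assignment. Hence $z$
is feasible, and the chosen steps form a run for $z$.

Subtract from $f$ the largest multiple $\varepsilon$ of this run that keeps $f$
nonnegative. The equation of an initial state gives $\varepsilon\le t$. The
support shrinks, and the induction hypothesis applies with $t-\varepsilon$.
\qed
\end{proof}

\subsection{Covers and Packings}

A \emph{complex} is a nonempty family $\Delta$ of subsets of $V$ that is closed
under taking subsets. We call $\Delta$ \emph{deficient} if every elimination
forest of $G$ has a bag outside $\Delta$. Subcomplexes of deficient complexes
are deficient. A set $X\subseteq\FF(Q)$ is a \emph{$\Delta$-packing} if
$\{v\mid x_v=x'_v\}\in\Delta$ for all distinct $x,x'\in X$.

\begin{lemma}\label{lem:greedy}
There are a cover $S$, a deficient complex $\Delta$ and a $\Delta$-packing $X$
with $|S|\le n2^n2^{2^n}|X|$. For fixed $G$, they can be found in polynomial
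time.
\end{lemma}

\begin{proof}
Scan $\FF(Q)$ in any order, maintaining a set $Y$ that is initially empty. For
the current assignment $z$, let the complex $\Delta_z$ consist of $\emptyset$
and of all sets $B$ such that $z|_B=y|_B$ for some $y$ currently in $Y$. Add
$z$ to $Y$ if $\Delta_z$ is deficient.

At the end, let $S$ consist of all steps $(C,v,y|_{N(C)\cup\{v\}})$ with
$y\in Y$. Then $|S|\le n2^n|Y|$. If $z\in Y$, every run for $z$ lies in $S$. If
$z\notin Y$, some elimination forest has all its bags in $\Delta_z$, and the
corresponding run for $z$ lies in $S$. So $S$ is a cover.

There are at most $2^{2^n}$ complexes. Hence, for some deficient $\Delta$, the
set $X=\{z\in Y\mid\Delta_z=\Delta\}$ has at least $|Y|/2^{2^n}$ elements. If
$x\in X$ was added before $x'\in X$, the set on which they agree belongs to
$\Delta_{x'}=\Delta$. The running time is polynomial for fixed $G$ because
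$|\FF(Q)|\le D^n$.
\qed
\end{proof}

It remains to show that such a packing forces every formulation to have size
$\Omega(|X|)$. We first construct a test that depends only on $G$ and $\Delta$,
and then transfer it to $X$ by labeling the domains at random.

\subsection{Locally Consistent Distributions}

Let $\Delta$ be a complex. A \emph{$\Delta$-family} consists of nonempty finite
alphabets $A_v$, $v\in V$, and of probability distributions $\mu_I$ on
$A_I=\prod_{v\in I}A_v$, $I\in\Delta$, such that $\mu_J$ is the marginal of
$\mu_I$ whenever $J\subseteq I$. The \emph{trace} of a word $a\in A_V$ is the
complex
\[
\Delta(a)=\{I\in\Delta\mid\mu_I(a|_I)>0\}.
\]
The word is \emph{plausible} if $E^+\subseteq\Delta(a)$.

\begin{lemma}\label{lem:vorobev}
For every deficient complex $\Gamma\supseteq E^+$ there is a $\Gamma$-family in
which no word has trace $\Gamma$.
\end{lemma}

\begin{proof}
Let $G'\supseteq G$ be the graph formed by the two-element members of $\Gamma$.
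By (E3), either $G'$ is not chordal or some clique of $G'$ is not in $\Gamma$.
In the first case let $W$ be the vertex set of an induced cycle of length at
least four. In the second case let $W$ be a minimal clique outside $\Gamma$, so
that $|W|\ge3$.

Let $W_1,\dots,W_m$ be the maximal subsets of $W$ that belong to $\Gamma$. They
are the edges of the cycle in the first case and the sets $W\setminus\{v\}$ in
the second. Every vertex of $W$ lies in exactly $q\ge2$ of them, where $q=2$ or
$q=|W|-1$, respectively. Take $\ZZ_q$ as the alphabet of every vertex, and
consider the equations
\[
\sum_{v\in W_1}b_v=1,\qquad \sum_{v\in W_i}b_v=0\quad(i=2,\dots,m).
\]
Their sum reads $0=1$, so every word violates one of them.

A set $I\in\Gamma$ contains at most one $W_i$, since $I\cap W\in\Gamma$ and the
sets $W_i$ are maximal. If $I$ contains $W_i$, let $\nu_I$ be uniform on the
solutions of the $i$th equation in $\ZZ_q^I$. If it contains none, let $\nu_I$
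be uniform on $\ZZ_q^I$. These distributions are consistent, because omitting a
variable of the equation leaves the remaining coordinates uniform. The trace of
a word that violates the $i$th equation misses $W_i$.
\qed
\end{proof}

The missing set $W_i$ need not be an edge of $G$, whereas the polytope $M_2(Q)$
records only vertices and edges. The next lemma closes this gap.

\begin{lemma}\label{lem:unwind}
For every deficient complex $\Delta\supseteq E^+$ there is a $\Delta$-family
without plausible words.
\end{lemma}

\begin{proof}
Let $\mu$ be a $\Delta$-family whose set $\Pi$ of plausible words is nonempty,
and let $t=\max_{w\in\Pi}|\Delta(w)|$. We construct a $\Delta$-family $\mu'$ in
which the trace of every plausible word has fewer than $t$ members. Starting
from one-letter alphabets and repeating this at most $|\Delta|$ times proves
the lemma.

\paragraph{Construction.}
For each $w\in\Pi$, the complex $\Delta(w)$ is deficient and contains $E^+$.
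Let $\nu^w$ be the $\Delta(w)$-family given by Lemma~\ref{lem:vorobev}. A new
letter at $v$ consists of an old letter $a_v\in A_v$ together with a letter
$b^w_v$ of the family $\nu^w$ for every $w\in\Pi$ with $w_v=a_v$.

To sample from $\mu'_I$, first draw $a\in A_I$ from $\mu_I$. Then,
independently for each $w\in\Pi$, put $I_w=\{v\in I\mid a_v=w_v\}$ and draw
$(b^w_v)_{v\in I_w}$ from $\nu^w_{I_w}$. This distribution is defined: we have
$\mu_{I_w}(w|_{I_w})\ge\mu_I(a)>0$, and so $I_w\in\Delta(w)$.

For $J\subseteq I$, the set $J_w=I_w\cap J$ depends only on $a|_J$. Hence the
consistency of $\mu$ and of the families $\nu^w$ implies that of $\mu'$.

\paragraph{Progress.}
Let $a'$ be plausible for $\mu'$, and let $w\in A_V$ be the word of its old
letters. The trace of $a'$ is contained in $\Delta(w)$, so $w\in\Pi$. Every
letter $a'_v$ therefore has a component $b^w_v$, and these components form a
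complete word $b^w$. By the choice of $\nu^w$, some $I\in\Delta(w)$ has
$\nu^w_I(b^w|_I)=0$. Then $\mu'_I(a'|_I)=0$, and the trace of $a'$ is a proper
subset of $\Delta(w)$.
\qed
\end{proof}

\begin{lemma}\label{lem:test}
For every deficient complex $\Delta$ there are finite alphabets $A_v$ and
functions $\varphi,\psi:A_V\to\RR$ such that, for $a$ uniform in $A_V$,
\begin{enumerate}
\item[(i)] $\varphi\ge0$, and $\varphi(a)=\sum_{e\in E^+}\varphi_e(a|_e)$ for
some real functions $\varphi_e$;
\item[(ii)] $\EE[\psi\mid a|_I]\ge1$ for every $I\in\Delta$ and every value of
$a|_I$;
\item[(iii)] $\EE[\varphi\psi]=-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to find $\varphi$ as in (i) and a function $\psi_0$ with
$\EE[\varphi\psi_0]=-1$ and $\EE[\psi_0\mid a|_I]\ge0$ for all $I\in\Delta$.
Then $\psi=1+(1+\EE\varphi)\psi_0$ satisfies (ii) and (iii).

Suppose that some $e\in E^+$ is not in $\Delta$. Take $A_v=\{-1,1\}$,
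$\psi_0=\prod_{v\in e}a_v$ and $\varphi=1-\psi_0$. No $I\in\Delta$ contains
$e$, so $\EE[\psi_0\mid a|_I]=0$. Also $\EE[\varphi\psi_0]=-1$.

Now suppose that $E^+\subseteq\Delta$, and take the family $\mu$ from
Lemma~\ref{lem:unwind}. For $R\in\Delta$ put $h_R(a)=|A_R|\,\mu_R(a|_R)$.
Consistency gives $\EE[h_R\mid a|_I]=h_{R\cap I}$. Define
\[
\psi_0=\sum_{J\in\Delta}\ \sum_{R\subseteq J}(-1)^{|J\setminus R|}h_R ,
\]
and condition on $a|_I$ for some $I\in\Delta$. If $J$ has an element
$v\notin I$, the terms for $R$ and $R\cup\{v\}$, $v\notin R$, cancel in the
inner sum. The terms with $J\subseteq I$ add up to $h_I$ by M\"obius inversion.
Thus $\EE[\psi_0\mid a|_I]=h_I\ge0$, and in particular $\EE\psi_0=1$. Let
\[
\varphi(a)=\bigl|\{e\in E^+\mid\mu_e(a|_e)=0\}\bigr|-1 .
\]
No word is plausible, so (i) holds. For each $e\in E^+$ we have
$\EE[\mathbf 1_{\{h_e=0\}}\psi_0]=\EE[\mathbf 1_{\{h_e=0\}}h_e]=0$. Hence
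$\EE[\varphi\psi_0]=-1$.
\qed
\end{proof}

\subsection{Random Labelings}\label{sec:random}

Fix a deficient complex $\Delta$, functions $\varphi,\psi$ as in
Lemma~\ref{lem:test}, and a $\Delta$-packing $X$. Put $\Phi=\max\varphi>0$ and
$\Psi=\max|\psi|\ge1$.

For every $v\in V$ and $i\in D_v$, choose a label $\pi_v(i)\in A_v$ uniformly
and independently. For each assignment $x$, the word
$\pi(x)=(\pi_v(x_v))_{v\in V}$ is then uniform in $A_V$. For $g:X\to\RR$ let
\[
\|g\|=\sum_{x\in X}|g(x)|,\qquad T_\pi(g)=\sum_{x\in X}g(x)\,\psi(\pi(x)).
\]
The map $T_\pi$ is linear, and $|T_\pi(g)|\le\Psi\|g\|$. For integers $p\ge2$
put
\[
s_p=16\Psi\, n!\,p^n,\qquad \eta_p=\exp\bigl(-p/(8\Psi^2)\bigr).
\]

We use two classical results. The sunflower lemma~\cite{ER} says that among
more than $n!(p-1)^n$ distinct $n$-element sets there are $p$ whose pairwise
intersections all coincide. Hoeffding's inequality~\cite{Hoe} says that a sum
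of $p$ independent variables with values in $[-\Psi,\Psi]$ falls at least $t>0$
below its mean with probability at most $\exp(-t^2/(2p\Psi^2))$.

\begin{lemma}\label{lem:tail}
If $p\ge2$, $g:X\to[0,1]$ and $\|g\|\ge s_p$, then
$\Pr[T_\pi(g)<\|g\|/4]\le16\Psi\eta_p$.
\end{lemma}

\begin{proof}
Call a $p$-element set $Y\subseteq X$ a \emph{sunflower} if, in each
coordinate, its members are either all equal or pairwise different. Applied to
the sets $\{(v,x_v)\mid v\in V\}$, the sunflower lemma shows that every subset
of $X$ with more than $n!\,p^n$ elements contains a sunflower.

Let $Y$ be a sunflower, and let $I$ be the set of coordinates in which its
members are equal. Then $I\in\Delta$, as $X$ is a $\Delta$-packing. Condition
on the labels of the common values in $I$. The variables $\psi(\pi(x))$,
$x\in Y$, now depend on disjoint sets of labels, so they are independent. By
Lemma~\ref{lem:test}(ii), each has mean at least one. Hoeffding's inequality
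gives $\Pr[T_\pi(\mathbf 1_Y)<p/2]\le\eta_p$. The shortfall
$\delta_Y=\max\{0,\,p/2-T_\pi(\mathbf 1_Y)\}$ is at most $2\Psi p$, and so
$\EE\delta_Y\le2\Psi p\,\eta_p$.

While the support of $g$ contains a sunflower $Y$, subtract the largest
multiple of $\mathbf 1_Y$ that keeps the function nonnegative. Each round
shrinks the support. We obtain a decomposition, independent of $\pi$,
\[
g=\sum_Y\lambda_Y\mathbf 1_Y+g',\qquad \lambda_Y\ge0,\quad 0\le g'\le1,\quad
\|g'\|\le n!\,p^n\le\frac{\|g\|}{16\Psi}.
\]
Since $p\sum_Y\lambda_Y=\|g\|-\|g'\|$, we have
\[
T_\pi(g)\ \ge\ \frac{\|g\|-\|g'\|}{2}-\sum_Y\lambda_Y\delta_Y-\Psi\|g'\|
\ \ge\ \frac38\|g\|-\sum_Y\lambda_Y\delta_Y .
\]
The last sum is nonnegative and has mean at most $2\Psi\eta_p\|g\|$. By
Markov's inequality it exceeds $\|g\|/8$ with probability at most
$16\Psi\eta_p$.
\qed
\end{proof}

\begin{lemma}\label{lem:space}
For every $m$ there is a finite number $\gamma=\gamma(n,\Psi,m)$, independent
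of $Q$ and $X$, such that every linear space $\WW\subseteq\RR^X$ of dimension
at most $m$ satisfies
\[
\EE\,\min\{T_\pi(g)\mid g\in\WW,\ 0\le g\le1\}\ \ge\ -\gamma .
\]
\end{lemma}

\begin{proof}
For $p\ge2$, let $\WW_p$ be the set of all $g\in\WW$ with $0\le g\le1$ and
$s_p\le\|g\|<s_{p+1}$. Choose a maximal subset $\WW_p'\subseteq\WW_p$ whose
pairwise distances exceed $s_p/(4\Psi)$. In a normed space of dimension at most
$m$, a ball of radius $R$ contains at most $(1+2R/\varepsilon)^m$ points with
pairwise distances above $\varepsilon$, by comparison of volumes. As
$s_{p+1}\le2^ns_p$, this gives $|\WW_p'|\le(1+2^{n+3}\Psi)^m$.

Every element of $\WW_p$ is within distance $s_p/(4\Psi)$ of $\WW_p'$. So if
$T_\pi\ge s_p/4$ on $\WW_p'$, then $T_\pi\ge0$ on $\WW_p$. By
Lemma~\ref{lem:tail}, the premise fails with probability at most
$16\Psi\eta_p|\WW_p'|$, and even then $T_\pi\ge-\Psi s_{p+1}$ on $\WW_p$.
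Functions with $\|g\|<s_2$ always have $T_\pi(g)\ge-\Psi s_2$. We may therefore
take
\[
\gamma=\Psi s_2+16\Psi^2(1+2^{n+3}\Psi)^m\sum_{p\ge2}s_{p+1}\eta_p .
\]
The series converges, since $s_p$ is polynomial in $p$ and $\eta_p$ decays
exponentially.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $S$, $\Delta$ and $X$ from Lemma~\ref{lem:greedy}, and keep the notation
of Section~\ref{sec:random}. Suppose that an affine map $\rho$ takes a set of
the form~\eqref{eq:dform} onto $M_2(Q)$.

For every $z\in\FF(Q)$ choose a point $y(z)$ of that set with
$\rho(y(z))=\chi_2(z)$. Replace each $\Omega_j$ by the polytope
\[
\Omega'_j=\mathrm{conv}\{\alpha_j(y(z))\mid z\in\FF(Q)\}\subseteq\Omega_j .
\]
The set~\eqref{eq:dform} becomes a polyhedron that still contains all points
$y(z)$ and is still mapped into $M_2(Q)$.

Fix a labeling $\pi$. By Lemma~\ref{lem:test}(i), there is a linear function
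$\ell_\pi$ with $\ell_\pi(\chi_2(z))=\varphi(\pi(z))\ge0$ for all
$z\in\FF(Q)$. Thus $\ell_\pi\circ\rho$ is nonnegative on our nonempty
polyhedron. Apply the affine Farkas lemma, and group the inequalities according
to the polytope $\Omega'_j$ that they describe. This gives the identity
\[
\ell_\pi\circ\rho=\beta_\pi+\sum_{j=1}^r\ell_{\pi,j}\circ\alpha_j
\qquad\text{on }\Lambda,
\]
where $\beta_\pi\ge0$ is a constant and each $\ell_{\pi,j}$ is an affine
function on $\RR^d$ that is nonnegative on $\Omega'_j$. Evaluating at $y(x)$
for $x\in X$, we get
\[
\varphi(\pi(x))=\sum_{j=0}^r g_{\pi,j}(x),
\]
with $g_{\pi,0}=\beta_\pi$ and $g_{\pi,j}(x)=\ell_{\pi,j}(\alpha_j(y(x)))$ for
$j\ge1$.

All terms are nonnegative, so $0\le g_{\pi,j}\le\Phi$. Moreover, $g_{\pi,j}$
lies in a space $\WW^{(j)}\subseteq\RR^X$ of dimension at most $d+1$ that does
not depend on $\pi$. This space is spanned by the constants and, for $j\ge1$,
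the $d$ coordinates of $x\mapsto\alpha_j(y(x))$. Lemma~\ref{lem:test}(iii) and
Lemma~\ref{lem:space} now give
\[
-|X|=\EE\sum_{x\in X}\varphi(\pi(x))\,\psi(\pi(x))
=\sum_{j=0}^r\EE\,T_\pi(g_{\pi,j})
\ \ge\ -(r+1)\,\Phi\,\gamma(n,\Psi,d+1).
\]
The numbers $\Phi$ and $\Psi$ depend only on $G$ and $\Delta$. Define
\[
c(G,d)=n2^n2^{2^n}\max_\Delta\ \Phi\,\gamma(n,\Psi,d+1),
\]
where the maximum is over the finitely many deficient complexes. Then
$|S|\le c(G,d)(r+1)$, and so $|S|\le c(G,d)(\xc_d(M_2(Q))+1)$.

The smaller of $S$ and the single-forest cover from Section~\ref{sec:lp} has
size at most the right-hand side of~\eqref{eq:main}, and for fixed $G$ it is
found in polynomial time. By Lemma~\ref{lem:lp}, every cover yields an extended
formulation of $M(Q)$ of the same size, and hence one of $CSP(Q)$ and
$CSP'(Q)$. \qed

\section{Applications}\label{sec:appl}

We begin with a consequence for graphs of unbounded order.

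\begin{corollary}\label{cor:glue}
Fix $k$ and $d$. Let $G$ be given with a tree decomposition that has at most
$n$ bags, each with at most $k$ vertices, such that adjacent bags intersect in
cliques of $G$. Then an extended formulation of $M(Q)$ of size
$\Oh_{k,d}(n)\cdot(\xc_d(M(Q))+1)$ can be constructed in polynomial time.
\end{corollary}

\begin{proof}
For a bag $B$, let $Q_B$ be the instance on $B$ that has the hard constraint
$\FF(Q)|_U$ for every nonempty clique $U$ of $G[B]$. These relations are
computed by the usual dynamic program. We have $\FF(Q_B)=\FF(Q)|_B$. Indeed, a
feasible assignment of $Q_B$ agrees, on the intersection with each neighboring
bag, with some member of $\FF(Q)$, which we use to extend it to that branch of
the tree. Hence $M_2(Q_B)$ is a linear image of $M(Q)$, and
Theorem~\ref{thm:main} gives a formulation of $M(Q_B)$ of size
$\Oh_{k,d}(\xc_d(M(Q))+1)$.

Take these formulations together, and equate the marginals of adjacent bags on
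their intersection. A solution yields distributions on the sets $\FF(Q)|_B$
that agree along the edges of the tree. Sampling from the root to the leaves
extends them to one distribution on $D_V$. Every scope lies in a bag, so this
distribution is supported on $\FF(Q)$, and its marginals on the scopes can be
read off from the bags. Conversely, every distribution on $\FF(Q)$ yields a
solution.
\qed
\end{proof}

Theorem~\ref{thm:main} reduces questions about extension complexity to
estimates of $\kappa$. Each entry below names a problem and gives the extension
complexity of its polytope, which is $M(Q)$ unless stated otherwise. We exclude
polytopes that consist of a single point.

\begingroup
\setlength{\parindent}{0em}

\entry{Edge-Weighted $k$-Clique}{$\Theta_k(t)$}

\textsc{Instance:} Any graph $H$ with exactly $t$ cliques of order $k\ge2$.

\textsc{Solution:} The edge set of such a clique. The polytope is the convex
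hull of the incidence vectors of these sets.

\textsc{CSP formulation:} $G=K_k$. The domains partition $V(H)$, and hard
constraints require adjacency in $H$.

\textbf{Comment:} The polytope has $t$ vertices, which gives the upper bound. By
averaging over all partitions, one of them has $|\FF(Q)|\ge t\,k!/k^k$. The
face on which all edges inside the parts vanish is affinely isomorphic to
$M_2(Q)$. Every elimination forest of $K_k$ has the bag $V$, so
$\kappa(Q)\ge|\FF(Q)|$. Thus listing the cliques is optimal, up to a constant
factor, for every host graph.

\entry{List-$H$-Coloring of Chordal Graphs}{$\Omega_\tau(t)$ and $\Oh(nt)$}

\textsc{Instance:} A chordal graph $G$, a graph $H$, and lists
$D_v\subseteq V(H)$.

\textsc{Solution:} A homomorphism from $G$ to $H$ that respects the lists.

\textsc{CSP formulation:} Each edge of $G$ carries the adjacency relation of
$H$ as a hard constraint. Let $t$ be the largest size of $\FF(Q)|_U$ over the
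cliques $U$ of $G$.

\textbf{Comment:} Fact (E3) gives $\kappa(Q)\le nt$. Let $U$ attain the maximum,
and let $Q_U$ be the instance on $U$ with the single hard constraint
$\FF(Q)|_U$. Then $\kappa(Q_U)\ge t$, and $M_2(Q_U)$ is a linear image of
$M(Q)$. As $|U|\le\tau+1$, the constant in the lower bound depends only on
$\tau$.

\entry{Linear Equations}{$\Theta_G(t)$}

\textsc{Instance:} A system of linear equations whose unknowns $z_v$ range over
finite vector spaces over a common field.

\textsc{Solution:} A solution of the system.

\textsc{CSP formulation:} Each equation is a hard constraint. Let $t$ be the
minimum, over elimination forests, of the largest size of $\FF(Q)|_{B_v}$.

\textbf{Comment:} One forest gives $\kappa(Q)\le nt$. Conversely, every run has
a step whose bag $B$ satisfies $\bigl|\FF(Q)|_B\bigr|\ge t$. All fibers of the
restriction map $\FF(Q)\to\FF(Q)|_B$ have the same size, so such a step serves
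at most a $1/t$ fraction of $\FF(Q)$. Hence $\kappa(Q)\ge t$, and for these
instances one well-chosen decomposition is optimal.

\entry{One-Sided Labeling}{$\Theta(kD)$}

\textsc{Instance:} The graph $G=K_{k,k}$ and an integer $D\ge2$.

\textsc{Solution:} A labeling by $\{0,\dots,D-1\}$ that vanishes on one side of
$G$.

\textsc{CSP formulation:} The hard constraint $z_uz_v=0$ for every edge $uv$.

\textbf{Comment:} Choose the vertices of the vanishing side first. This takes
$k$ steps in total, and the other side takes $kD$. So $\kappa(Q)\le2k(D+1)$,
while $M(Q)$ has dimension at least $2k(D-1)$. On the other hand, in a chordal
supergraph of $G$ one side is a clique, since otherwise there is an induced
$4$-cycle. Every tree decomposition therefore has a bag containing a whole
side, and all $D^k$ labelings of that side extend to feasible assignments. The
LP of~\cite{KK} thus has at least $D^k$ variables that are not identically
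zero.

\entry{Independent Set in Grids}{$\Theta(k^2)$}

\textsc{Instance:} The $k\times k$ grid $G$ with $k\ge2$; its treewidth is $k$.

\textsc{Solution:} An independent set.

\textsc{CSP formulation:} $D_v=\{0,1\}$, and $z_uz_v=0$ for every edge $uv$.

\textbf{Comment:} This example shows that $c(G,1)$ must grow exponentially with
$\tau$. The polytope $M(Q)$ is affinely isomorphic to the stable set polytope
of a bipartite graph, so $k^2\le\xc(M(Q))\le3k^2$. Toss a fair coin at every
vertex, and put $z_v=1$ if $v$ shows heads and all its neighbors show tails.
Each $z_v$ takes either value with probability at most $31/32$, and vertices at
pairwise distance at least three are independent. A ball of radius two has at
most $13$ vertices, so any $k+1$ vertices include at least $k/13$ at pairwise
distance at least three. A step whose bag has at least $k+1$ vertices therefore
agrees with $z$ with probability at most $(31/32)^{k/13}$. By (E1) every run
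contains such a step, and hence $\kappa(Q)\ge(32/31)^{k/13}$.

\hrulefill
\endgroup

\section{Open Problems}

Can $c(G,d)$ be bounded by a polynomial in $n$ for every fixed treewidth? Can a
cover of size $\Oh_G(\kappa(Q))$ be found in time $\Oh_G(D^{\Oh(\tau)})$? Our
lower bound treats only convex constraints of bounded dimension. Is there a
fixed graph on which unrestricted semidefinite programs beat $\kappa(Q)$ by a
polynomial factor for some hard constraints?

\end{document}
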